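# DOTS: Downsampling–Overlap Tradeoffs for Simultaneous Pose and Correspondence Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Large point clouds are compressed, each on its own, before they are registered. We determine how far this can go for random, featureless clouds of $m\ge n$ points with $k$ points in common. We first find the best keypoint detectors. For nearly noiseless data they hash pairwise distances or sample uniformly, and they tolerate arbitrary outliers. Under noise they keep tight clusters of a size that we compute. We next allow arbitrary encoders, including learned detectors and descriptors, and determine up to logarithmic factors how many bits they must output, in terms of $m$, $n$, $k$ and the noise. For $m=n$ and small noise the answer is $\min\{(m/k)^2,\ m/\sqrt k\}$, whereas the standard lower bound is $m/k$. Thirdly, we show that voxel counts or uniform random sampling always attain this limit. The main tool is a new data-processing inequality that exploits the compression of both clouds at once.

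## 1. Introduction

> …a Map of the Empire whose size was that of the Empire, and which coincided point for point with it.
>
> — Jorge Luis Borges

Raw scans are too large for most global registration methods. Peng, Tsakiris and Vidal [1] conclude their paper on ARCS by observing that downsampling seems unavoidable, and they ask for two tradeoffs. One relates the downsampling factor to the success of registration. The other relates the number of remaining points to the number of remaining inliers. We formalize the setting as follows.

**Problem 1** (*pose and correspondence search from separate summaries*). Two sensors take readings $\mathcal P=\{x_1,\dots,x_n\}$ and $\mathcal Q=\{y_1,\dots,y_m\}$ of uniformly random scene points, with $m\ge n\ge k\ge1$. The first $k$ scene points are common to both sensors and all others are independent. A scene point $v$ is read as $x$ or $y$, with independent noise of level $\sigma\in[0,1]$, in one of two settings.

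* *Rotation* ($d=2$). The scene is $\mathbb S^2$ and $\theta=R$ is uniform on $\mathrm{SO}(3)$. The readings are uniform among the points of $\mathbb S^2$ within distance $\sigma$ of $v$ and of $Rv$.
* *Pose* ($d=3$). The scene is the ball of radius $3$, and $\theta=(R,t)$ with $R$ as above and $t$ independent and uniform in the unit ball. The readings are uniform in the balls of radius $\sigma$ about $v$ and $Rv+t$. The sensors have range $1$, so a reading outside the unit ball is replaced by a symbol $\varnothing$.

The pairs $(x_i,y_i)$, $i\le k$, are the *inliers*. Each unordered cloud is given to its own *encoder*, which outputs $s$ bits. A *decoder* must estimate $\theta$ from the two outputs $A$ and $B$. All three may share random bits and have unlimited computing power.

We study Problem 1 for two reasons. First, it covers every pipeline that processes the clouds separately before comparing them, whether by i) subsampling, ii) keypoint detection [3, 4], iii) local or global descriptors [5, 6], or iv) Fourier coefficients [7]. Second, its scenes have no large-scale shape, as in a star field, so only the overlap can reveal the pose. A guarantee for all scenes must cover these.

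Put
$$
\tau=\max\Big\{\frac1k,\ \frac{mn\sigma^d}{k^2}\Big\},\qquad
s_{\rm vox}=\frac{mn}{k^2},\qquad
s_{\rm rnd}=\max\{\sqrt{mn\tau},\ m\tau\},
$$
and $s^*=\min\{s_{\rm vox},s_{\rm rnd}\}$. As in [1, 2], *success* means a rotation error below $10^\circ$.

**Theorem 1** (*arbitrary encoders*). *There is an absolute constant $C$ such that the following hold in both settings, for $m\ge C$.*

*i) If $s\le s^*/(C\log^2m)$, then all encoders and decoders succeed with probability at most $0.01$.*

*ii) If $\tau\le1/(C\log^4m)$ and $s\ge Cs^*\log^5m$, then sending either voxel counts or a uniform sample succeeds with probability at least $0.99$. The translation error is then below $0.1$ as well.*

**Remark 1** (*the condition on $\tau$*). About $mn\sigma^d$ pairs coincide by accident under any pose. The condition in ii) says that $k$ exceeds both $1$ and the square root of this number by logarithmic factors.

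Our second result concerns the remaining inliers. A *detector* outputs a subset of its cloud, and an inlier *survives* if both of its readings are kept. The symbol $\varnothing$ is never kept.

**Theorem 2** (*keypoints*). *Fix $\alpha\in(0,1)$, $\beta>0$ and $\eta>0$. Let $n=m\to\infty$, $k=\lfloor m^{1-\alpha}\rfloor$ and $\sigma^d=m^{-\beta}$, and put*
$$
e=\min_{j\ge1}\Big\{j\alpha+\tfrac12\max\{0,\ j(1-\alpha)-(j-1)\beta\}\Big\}. \tag{1}
$$
*If two detectors keep at most $m^{e-\eta}$ points each, then no inlier survives, with probability $1-o(1)$. Some detector keeps at most $m^{e+\eta}$ points and lets $\Omega(\log m)$ inliers survive, with probability $1-o(1)$.*

We treat keypoints in §3. The proof of Theorem 1 i) takes three steps (§4): we reveal the inliers one at a time, split what each encoder knows about the next inlier into a diffuse part and a peaked part, and bound the interactions of these parts. Part ii) is proved in §5.

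Table 1 illustrates Theorem 1. For $m=n$ and small noise, the best encoder changes at $k=m^{2/3}$.

**Table 1.** The formulas for $m=n=10^6$ and $\sigma=0$, without constants or logarithms. The value of $s^*$ is in bold.

| $k$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|
| Standard lower bound $m/k$ | $10^4$ | $10^3$ | $10^2$ | $10$ |
| $s_{\rm rnd}$ | $\mathbf{10^5}$ | $\mathbf{3\cdot10^4}$ | $\mathbf{10^4}$ | $3\cdot10^3$ |
| $s_{\rm vox}$ | $10^8$ | $10^6$ | $\mathbf{10^4}$ | $\mathbf{10^2}$ |

## 2. Prior Art: Compression Versus Overlap

In vision, the tension between compression and overlap has mostly been studied by experiment. Detectors are designed or trained for repeatability [3, 4], while strong descriptors are often run on randomly sampled points [5]. For low overlap, Predator [8] lets the two clouds exchange information before choosing keypoints. Guarantees such as those of TEASER [2] and PESTO [9] bound the error of a particular solver and do not limit what compression can achieve.

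For aligned data the theory is well developed. Min-wise hashing [10] detects an overlap of $k$ among $m$ items from about $m/k$ hashes, and it is essentially optimal for estimating set intersections [11]. Hadar et al. [12] proved that estimating the correlation of aligned Gaussian or binary sequences to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ bits, even with interaction. In Problem 1, the usual data-processing argument gives $s\gtrsim m/k$. An argument that also applies to interactive protocols cannot do much better, because for $\sigma=0$ one cloud can be registered against $\tilde O(n/k)$ points of the other (§5).

For misaligned data, the closest work is on strings under shifts [13–16]. It includes sketches of size $\tilde O(\sqrt n)$ [13], rotation-equivariant selection of positions combined with the birthday paradox [14], locality-preserving hashes [15], and rate–distortion bounds for overlap estimation [16]. These works do not treat a vanishing, scattered overlap between noisy point sets.

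Could a sufficiently clever encoder approach the $m/k$ bound without knowing the pose?

## 3. Keypoints: Remaining Points & Remaining Inliers

Below, $C$ and $c$ are positive constants that may change from line to line, $\|\cdot\|$ denotes $L^2$ norms, and $\rho=k/\sqrt{mn}$. In lower bounds we fix all random bits, so that encoders and detectors are deterministic and symmetric in the points. We use only the following structure.

**Definition 1.** In an *$(M,D)$-model*, given $\theta$, the inliers are independent with a law $\Gamma_\theta$ whose two marginals equal a fixed law $\mu$. All other readings are independent with law $\mu$. Moreover:

* $\mathbb E\,\Gamma_\theta\le M\,\mu\otimes\mu$.
* Given $\theta$ and a latent variable $v$, the two readings of an inlier are independent, with $\mu$-densities at most $D$. We allow $D=\infty$, which imposes no condition.

The rotation setting has $M=1$ and $D=4\sigma^{-2}$. In the pose setting, $\mu$ is uniform on the unit ball with mass $1/27$ and has an atom at $\varnothing$, and $D=27\sigma^{-3}$. There $M=27$, because $t$ is independent of $x$ and gives $y$ a conditional $\mu$-density of at most $27$.

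**Basic Idea.** Whether a point is kept may depend on the other points, but only a small fraction of those are shared. To use this, write $F=\sum_SF_S$ for the Hoeffding decomposition [17] of a function of independent variables. The term $F_S$ depends only on the variables in $S$ and has mean zero in each of them. The next lemma is a variant of the maximal correlation bound of [18].

**Lemma 1.** *Condition on $\theta$. Let $F(x_1,\dots,x_n)$ and $G(y_1,\dots,y_m)$ be square integrable with values in a Hilbert space. Suppose that $F$ is symmetric within each block of a partition of its indices, and that inliers make up at most a fraction $\pi_1\le 1$ of each block. Suppose the same of $G$, with $\pi_2\le1$. Then*
$$
\mathbb E\langle F,G\rangle=\sum_{S\subset[k]}\mathbb E\langle F_S,G_S\rangle,
\qquad
\sum_{S\subset[k],\,|S|\ge\ell}\big|\mathbb E\langle F_S,G_S\rangle\big|\le(\pi_1\pi_2)^{\ell/2}\|F\|\|G\|.
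$$

*Proof.* If an index lies in only one of $S,S'$, or is an outlier index in both, integrating it out gives $\mathbb E\langle F_S,G_{S'}\rangle=0$. By symmetry, $\|F_S\|$ depends only on how many elements $S$ has in each block. Among the sets with given such numbers, at most a fraction $\pi_1^{|S|}$ lie in $[k]$. The same holds for $G$, and Cauchy–Schwarz concludes. ∎

**The Nearly Noiseless Case.** Here we obtain the tradeoff up to a constant factor, with adversarial outliers.

**Proposition 1.** *Let $1\le k'\le k$ and $\delta>0$. Consider all $\mathcal P,\mathcal Q\subset\mathbb R^3$ containing $k$ pairs with $|y_i-\theta x_i|\le\delta$ for some rigid motion $\theta$, such that the distances $|x_i-x_j|$, $i<j\le k$, differ from one another by at least $2\delta$. Some detector keeps at most $s_P$ and $s_Q$ points and lets $k'$ inliers survive with probability $0.9$, where*
$$
\sqrt{s_Ps_Q}\le C\min\Big\{\frac{k'mn}{k^2},\ \sqrt{\frac{k'mn}{k}}\Big\}.
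$$
*For small enough $\delta$, no pair of detectors improves on this by more than a constant factor.*

*Proof.* If $k'>k/C$, keep everything. Otherwise, uniform sampling at rate $\sqrt{Ck'/k}$ gives the second term.

For the first term we combine geometric hashing [19] with consistent sampling [10]. Cut $[0,\infty)$ into bins of length $2\delta$ and mark each independently with probability $q=Ck'/k^2$. Keep both endpoints of every pair of points whose distance falls in or next to a marked bin. On average this keeps at most $3qn^2$ and $3qm^2$ points.

The inlier distances of $\mathcal P$ fall in distinct bins and change by at most $2\delta$ in $\mathcal Q$. So pairs of inliers are marked independently, and both members of a marked pair survive. Split the inliers into two halves. Each inlier in the first half independently has a marked partner in the second with probability at least $cqk$. The inequalities of Chernoff and Markov finish the upper bound.

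For the lower bound take the rotation setting with $\sigma=0$, which meets the hypothesis with probability tending to $1$ as $\delta\to0$. Let $F$ and $G$ indicate that $x_1$ and $y_1$ are kept. By symmetry, $\mathbb EF\le s_P/n$ and $\mathbb EG\le s_Q/m$. Apply Lemma 1 given $(\theta,x_1,y_1)$, with $\pi_1=k/n$ and $\pi_2=k/m$. Since $x_1$ and $y_1$ are independent when $\theta$ is averaged out, the expected number of survivors is
$$
k\,\mathbb E[FG]\le k\,\mathbb EF\,\mathbb EG+k\rho\sqrt{\mathbb EF\,\mathbb EG}
\le\frac{k\,s_Ps_Q}{mn}+\frac{k^2\sqrt{s_Ps_Q}}{mn}.\qquad\blacksquare
$$

**Remark 2** (*informative norms*). In the noiseless general position setting of ARCS [1], the norm of a point identifies it. Hashing norms then preserves two inliers among $O(m/k)$ points. Proposition 1 gives the price of losing this invariant, either to an unknown translation or to normalization of the points.

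**Robustifying to Noise.** Noise makes distances collide, so a detector needs rarer patterns. The optimal one keeps a random subset of the points that have at least $j-1$ very close neighbors, where $j$ attains the minimum in (1). Appendix A proves this and the matching lower bound. Two consequences of (1) are worth stating.

* If $\sigma^d\ge k/m^2$, that is $\beta\le1+\alpha$, then $j=1$ is optimal. No detector improves on the exponent of uniform sampling.
* If $\alpha<1/3$ and $2\alpha<\beta<2-2\alpha$, then $e>2\alpha$. Voxel counts then register the clouds from polynomially less data than any detector needs to preserve one inlier.

The second point shows that counting survivors cannot prove Theorem 1.

## 4. Beyond Keypoints: Arbitrary Encoders

We bound the mutual information between the two summaries.

**Theorem 3.** *In an $(M,D)$-model, let $A$ and $B$ be symmetric functions of the two clouds, each with at most $2^s$ values, where $s\ge1$. Put $a=\min\{1,s/n\}$ and $b=s/m$. Then*
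$$
I(A;B\mid\theta)\le C\,(\rho^2s+Mk\,ab), \tag{2}
$$
$$
I(A;B\mid\theta)\le CM\log^2(mD)\,\rho^2\,(s+D\,ab). \tag{3}
$$

*Proof of Theorem 1 i).* Use (2) if $\rho^2D\ge k$. Otherwise $D\le mn$, and we use (3). In both cases
$$
I(A;B\mid\theta)\le C\log^2m\,\big(s/s_{\rm vox}+ab/\tau\big).
$$
Since $ab=\min\{s^2/(mn),s/m\}$, this is at most $C(s/s^*)\log^2m$ for $s\le s^*$.

Each of $A$ and $B$ is independent of $\theta$. Hence $I(A;B\mid\theta)$ is the Kullback–Leibler divergence of the law of $(\theta,A,B)$ from the product of its three marginals. Under that product, a decoder succeeds with probability less than $0.0003$, the Haar measure of a $10^\circ$ ball. Pinsker's inequality concludes. ∎

The same argument shows that the summaries cannot even reveal whether the clouds overlap.

We prove (2) here and (3) in Appendix B. The standard bound is
$$
I(A;B\mid\theta)\le I(y_1,\dots,y_k;B)\le ks/m. \tag{4}
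$$
It holds because the increments $I(y_j;B\mid y_1,\dots,y_{j-1})$ are nondecreasing in $j$ and sum to at most $s$. It implies (2) if $s\ge n$, and both (2) and (3) if $4k>n$. From now on assume $4k\le n$.

### 4.1. Step 1: Revealing the Inliers

We first reveal many outliers, as in pinning arguments [20, 21]. Their role here is to conceal which of the revealed points are inliers, so that Lemma 1 remains applicable.

Let $S_i$ consist of $[i-1]$ and the last $\lfloor n/2\rfloor$ indices of $\mathcal P$. Define $S_i'$ likewise for $\mathcal Q$. Call the other indices *hidden*. For $i\le k$ there are at least $n/4$ revealed indices and $n_i\ge n/4+1$ hidden indices in $\mathcal P$, and similarly in $\mathcal Q$. Put
$$
\mathcal F_i=(\theta,x_{S_i},y_{S_i'}),\qquad J_i=I(A;B\mid\mathcal F_i).
$$
Then $J_{k+1}=0$. The outliers of each cloud are independent of $\theta$ and of the other cloud, so
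$$
I(A;B\mid\theta)\le I(A,x_{S_1};B,y_{S_1'}\mid\theta)=J_1.
$$

Fix $i\le k$. Let $f$ be the $\mu$-density of $x_i$ given $(A,x_{S_i})$. It is also the conditional density of every other hidden point. Let $f'$ be the density of $y_i$ given $(B,y_{S_i'})$. Primes will always refer to the second cloud. Put $\nu=f-1$ and $\Phi(z)=z\log z-z+1$. We need three facts, and their analogues for $f'$.

First, Bayes' rule gives $\mathbb E[\nu(x)\mid x_{S_i}]=0$ for almost every $x$, and $\mathbb E\|f\|^2\le2^s$.

Second, the hidden points are independent and play symmetric roles, so
$$
\mathbb E\int\Phi(f)\,d\mu=I(A;x_i\mid x_{S_i})\le H(A)/n_i\le 3s/n. \tag{5}
$$

Third, $\int\varphi\nu\,d\mu$ is the conditional expectation, given $(A,x_{S_i})$, of the average of $\varphi(x_j)-\int\varphi\,d\mu$ over the hidden $j$. By Jensen's inequality and $e^z\le1+z+Cz^2$ for $|z|\le8$,
$$
\mathbb E\Big(\int\varphi\nu\,d\mu\Big)^2\le\frac{\|\varphi\|^2}{n_i},
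\qquad
\mathbb E\Big[e^{\int\varphi\nu\,d\mu}\,\Big|\,x_{S_i}\Big]\le e^{C\|\varphi\|^2/n}
\quad\text{if }\sup|\varphi|\le n. \tag{6}
$$

With $Z=(x_i,y_i)$, the chain rule gives
$$
J_i-J_{i+1}=I(A;Z\mid\mathcal F_i)+I(B;Z\mid\mathcal F_i)-I(A,B;Z\mid\mathcal F_i).
$$
Given $\mathcal F_i$, the law of $Z$ is $\Gamma_\theta$, and the first two terms equal $\mathbb E\log f(x_i)$ and $\mathbb E\log f'(y_i)$. For probability measures $P,Q$ and $h\ge0$ we have $\mathrm{KL}(P\|Q)\ge\int\log h\,dP+1-\int h\,dQ$. Therefore, for every $h\ge0$ determined by $(A,B,\mathcal F_i)$,
$$
J_i-J_{i+1}\le\mathbb E\log\frac{f(x_i)f'(y_i)}{h(x_i,y_i)}+\mathbb E\Big[\int h\,d\Gamma_\theta-1\Big]. \tag{7}
$$

### 4.2. Step 2: Splitting the Posterior

Write $\nu=u+w$, with *diffuse part* $u=\min\{f,2\}-1$ and *peaked part* $w=(f-2)_+$. Let $\lambda=\log_+(f/2)$. We have $\Phi(z)\ge(z-1)^2/4$ on $[0,2]$ and $\Phi(z)\ge cz\log z$ for $z\ge2$. So (5) gives
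$$
\mathbb E\int\big(u^2+w+w\log_+w+f\sqrt\lambda+f\lambda\big)\,d\mu\le Cs/n. \tag{8}
$$

The natural choice $h=ff'$ in (7) is too large where two peaks meet. We take instead
$$
h(x,y)=f(x)f'(y)-w(x)w'(y).
$$
This equals $ff'$ unless both densities exceed $2$. In that case $h=2(f+f'-2)\ge2\max\{f,f'\}$. Hence $\log(ff'/h)\le\sqrt{\lambda\lambda'}$ always.

Write $\langle\varphi,\psi\rangle_\theta=\int\varphi(x)\psi(y)\,d\Gamma_\theta$. Since $\nu$ and $\nu'$ integrate to zero,
$$
\int h\,d\Gamma_\theta-1=\langle\nu,\nu'\rangle_\theta-\langle w,w'\rangle_\theta
=\langle\nu,u'\rangle_\theta+\langle u,\nu'\rangle_\theta-\langle u,u'\rangle_\theta.
$$
Thus (7) becomes
$$
J_i-J_{i+1}\le\mathbb E\sqrt{\lambda(x_i)\lambda'(y_i)}-\mathbb E\langle u,u'\rangle_\theta+\mathbb E\langle\nu,u'\rangle_\theta+\mathbb E\langle u,\nu'\rangle_\theta. \tag{9}
$$

### 4.3. Step 3: Bounding the Interactions

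The function $f$ is symmetric in the revealed points and in the hidden points. Lemma 1 therefore applies with these two blocks and $\sqrt{\pi_1\pi_2}=4\rho$. It still applies after we condition on $(x_i,y_i)$.

**Two Peaked Parts.** Let $F=\sqrt{\lambda(x_i)}$ and $G=\sqrt{\lambda'(y_i)}$. By (8), $\mathbb EF$ and $\mathbb EF^2$ are at most $Cs/n$, and similarly for $G$. The conditional means $\bar F(x_i)=\mathbb E[F\mid x_i]$ and $\bar G(y_i)=\mathbb E[G\mid y_i]$ do not involve $\theta$. Lemma 1, given $(\theta,x_i,y_i)$, and the definition of $M$ yield
$$
\mathbb E[FG]\le\mathbb E[\bar F(x_i)\bar G(y_i)]+4\rho\|F\|\|G\|\le\frac{C(Ms^2+ks)}{mn}.
$$

**Two Diffuse Parts.** Fix $\theta$ and two locations $x,y$. The means $\mathbb Eu(x)=-\mathbb Ew(x)$ and $\mathbb Eu'(y)$ are nonpositive, so their product is nonnegative. By Lemma 1,
$$
-\mathbb E[u(x)u'(y)\mid\theta]\le4\rho\sqrt{\mathbb Eu(x)^2\,\mathbb Eu'(y)^2}.
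$$
Integrating over $\Gamma_\theta$ and using Cauchy–Schwarz and (8) gives $-\mathbb E\langle u,u'\rangle_\theta\le Cks/(mn)$.

**The Mixed Terms.** Write $\langle\nu,u'\rangle_\theta=\int\varphi\nu\,d\mu$ with $\varphi(x)=\int u'(y)\,\Gamma_\theta(dy\mid x)$. Then $|\varphi|\le1$ and $\|\varphi\|\le\|u'\|$. Given $\mathcal F_i$, the function $\nu$ is determined by $A$, and $\varphi$ by $B$. If $A$ and $B$ were conditionally independent, (6) applied to $4k\varphi$ would show that
$$
X=4k\langle\nu,u'\rangle_\theta-Ck^2\|u'\|^2/n
$$
satisfies $\mathbb Ee^X\le1$. The true law is at divergence $J_i$ from that one. The inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$ [22] therefore gives
$$
\mathbb E\langle\nu,u'\rangle_\theta\le\frac{J_i}{4k}+\frac{Cks}{mn}.
$$
The same bound holds for $\mathbb E\langle u,\nu'\rangle_\theta$.

Let $J=\max_iJ_i$, which is finite. By (9),
$$
J_i-J_{i+1}\le\frac J{2k}+\frac{Cs(k+Ms)}{mn}.
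$$
Summing from any index up to $k$ gives $J\le J/2+Cks(k+Ms)/(mn)$. This proves (2). ∎

## 5. Attaining the Limit

One decoder serves both encoders. For a scale $r$, partition the sphere or the unit ball into the Voronoi cells of a maximal $(r/2)$-separated set. These $O(r^{-d})$ *voxels* have diameter at most $r$. Write $[x]$ for the center of the voxel containing $x$, and put $\operatorname{dist}(\theta,\theta')=\|R-R'\|_{\rm op}+|t-t'|$.

Let $E_\theta$ be the set of pairs $(x,y)$, neither equal to $\varnothing$, with $|[y]-\theta[x]|\le5r$. Center its indicator in both variables:
$$
g_\theta(x,y)=\mathbf 1_{E_\theta}(x,y)-\int\mathbf 1_{E_\theta}(x,\cdot)\,d\mu-\int\mathbf 1_{E_\theta}(\cdot,y)\,d\mu+(\mu\otimes\mu)(E_\theta).
$$
The decoder maximizes the centered consensus $\sum_{i,j}g_\theta(x_i,y_j)$ over an $r$-net of poses. It needs only the number of readings in each voxel and at $\varnothing$.

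**Proposition 2.** *Suppose the decoder receives clouds from Problem 1 with sizes $n',m'\le m$ and $k'$ inliers. Suppose that $\max\{\sigma,1/m\}\le r\le c$ and*
$$
k'\ge C\log^2m\,\big(1+\sqrt{m'n'r^d}\big). \tag{10}
$$
*Then its error is at most $Cr$, with probability at least $1-1/m$.*

The proof is in Appendix C. We now prove Theorem 1 ii), with $C_1$ a large constant.

**Voxel Counts.** Keep all points and set $r^d=k^2/(C_1mn\log^4m)$. The assumption on $\tau$ gives $r\ge\sigma$, $r\ge1/m$ and (10). The counts take $O(s_{\rm vox}\log^5m)$ bits.

**Uniform Sampling.** Put $\tau'=C_1\tau\log^4m\le1$. Keep points independently at rates $q_P=\min\{1,\sqrt{\tau'm/n}\}$ and $q_Q=\tau'/q_P$. With high probability, $n'\le2q_Pn$, $m'\le2q_Qm$ and $k'\ge k\tau'/2$. Given which indices are kept, the samples again follow Problem 1. For $r=\max\{\sigma,1/m\}$ we have $m'n'r^d\le4\tau'(k^2\tau+1)$, so (10) holds. The voxel indices of the samples take $O(s_{\rm rnd}\log^5m)$ bits.

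In both cases $Cr<0.1$, which completes the proof. ∎

**Remark 3** (*interaction*). For $\sigma=0$, the rates $q_P=\tau'$ and $q_Q=1$ also work. So if the second encoder sees the first message, $\tilde O(n/k)$ bits suffice. For $m=n$ and $k\ge m^{2/3}$, separate encoding squares this cost. This proves, in our model, a benefit of exchanging information before compressing, as is done in [8].

## 6. Discussion and Future Work

Our lower bounds concern featureless scenes whose common points are scattered over the shared field of view. Scenes with distinctive shapes, or with a small region of dense overlap, can be easier. The theorems show that a method which beats $s^*$ must rely on some such additional structure. Theorem 3 itself is not specific to rigid motions. It covers any transformation and noise that satisfy Definition 1.

Three questions remain. First, a factor of $\log^7m$ separates the two parts of Theorem 1, and the decoder of §5 is an exhaustive search that we have not tried to make practical. Second, Theorem 1 locates the onset of coarse registration. Voxel counts then give error $\tilde O(\rho^{2/d})$, and we do not know how many bits an arbitrary encoder needs to reach error $O(\sigma)$. Third, Proposition 1 handles adversarial outliers only when the noise is small. It would be valuable to know the worst-case limit at realistic noise levels.

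## A. Proof of Theorem 2

Fix $\theta$. Let $p(x\mid v)\le D$ be the density of the first reading given the scene point. Put $(T\varphi)(v)=\int\varphi(x)p(x\mid v)\,d\mu(x)$, and define $T'$ likewise. These operators are contractions, and $\langle\varphi,\psi\rangle_\theta=\mathbb E_v[T\varphi\cdot T'\psi]$. Since $\mathbb E_v\,p(x\mid v)=1$, we have $\mathbb E_v\,p(x\mid v)^2\le D$. Hence
$$
|T^*\psi(x)|\le\sqrt D\,\|\psi\|. \tag{11}
$$

The next lemma is an analogue of the level-$k$ inequalities for Boolean functions [23].

**Lemma 2.** *Let $F\in[0,1]$ be a symmetric function of $N\ge\ell$ independent readings. For every even $p\ge2$,*
$$
W:=\sum_{|S|=\ell}\|T^{\otimes\ell}F_S\|^2\le C_{\ell,p}\,(\mathbb EF)^{2-2/p}\,(1+D/N)^\ell.
$$

*Proof.* Put $\psi=T^{\otimes\ell}F_{[\ell]}$, $\varphi=(T^*)^{\otimes\ell}\psi$ and $U=\sum_{|S|=\ell}\varphi(x_S)$. The function $\varphi$ has mean zero in each variable. By Hölder's inequality,
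$$
W=\binom N\ell\|\psi\|^2=\mathbb E[FU]\le(\mathbb EF)^{1-1/p}\|U\|_p.
$$

Expand $\mathbb EU^p$. A term vanishes unless each of its indices occurs at least twice. At most $C_{\ell,p}N^z$ terms have exactly $z$ distinct indices. In such a term, retain two occurrences of each index, and take suprema over the other $p\ell-2z$ occurrences.

By (11), a factor in which $z'$ suprema are taken has $L^2$ norm at most $D^{z'/2}\|\psi\|$ in its remaining variables. Each variable now appears in exactly two factors. The expectation of the product is then at most the product of the $L^2$ norms [24], which is at most $D^{p\ell/2-z}\|\psi\|^p$.

Summing over $z\le p\ell/2$ gives $\|U\|_p\le C_{\ell,p}(N+D)^{\ell/2}\|\psi\|\le C_{\ell,p}(1+D/N)^{\ell/2}\sqrt W$. The lemma follows. ∎

**Lower Bound.** Let $s=m^{e-\eta}$, and let $F,G$ indicate that $x_1,y_1$ are kept. Expand $k\,\mathbb E[FG]$ by Lemma 1, given $(\theta,x_1,y_1)$. The sets of size at least $\ell\geq 1$ contribute at most $k\rho^\ell s/m=\rho^{\ell+1}s$ in total. So the sizes $\ell>1/\alpha$ contribute $o(1)$.

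For each remaining size $\ell=j-1$, use $\mathbb E[F_SG_S]=\langle T^{\otimes\ell}F_S,T'^{\otimes\ell}G_S\rangle$ and Lemma 2. Then average over $(x_1,y_1)$, using the bound $M$ and Jensen's inequality. The contribution is at most
$$
C_{\ell,p}\min\Big\{\rho^js,\ \ k\rho^{j-1}(s/m)^{2-2/p}(1+D/m)^{j-1}\Big\}.
$$
Choose $p>1/\eta$. There are three cases.

* If $j(1-\alpha)\le(j-1)\beta$, then $e\le j\alpha$, and the first term is $o(1)$.
* If $\beta<1$, then $D/m=O(1)$. The second term is $o(1)$ because $e\le(1+\alpha)/2$.
* Otherwise $2e\le j(1+\alpha)-(j-1)\beta$ and $1+D/m=O(m^{\beta-1})$. The second term is $O(m^{2/p-2\eta})=o(1)$.

So the expected number of survivors is $o(1)$.

**Upper Bound.** If $j=1$ attains the minimum in (1), sample uniformly at rate $\sqrt{(\log m)/k}$. Otherwise $\beta>1+\alpha$. Take a minimizer $j\ge2$ and the least $r\ge\sigma$ such that
$$
K:=k^jr^{d(j-1)}\ge\log m.
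$$
Then $kr^d\le1$ for large $m$. Keep each reading that has at least $j-1$ others within distance $3r$, independently with probability $q=\sqrt{(\log m)/K}$. The expected number kept is at most
$$
qm(Cmr^d)^{j-1}=C^{j-1}\rho^{-j}\sqrt{K\log m}=m^{e+o(1)}.
$$

Both sensors see the whole sphere in the rotation setting. In the pose setting, for $\sigma\le1/4$, both see the ball of radius $1/4$ midway between them. This common region contains $cr^{-d}$ disjoint cells of diameter at most $r$ and measure at least $cr^d$.

With probability $1-o(1)$, the inliers include a Poisson number of independent scene points, with mean $k/2$. Each cell independently contains at least $j$ of these with probability at least $c_j(kr^d)^j$. So with probability $1-o(1)$ there are $\Omega(K)$ such cells. Each supplies an inlier that is eligible in both clouds and survives with probability $q^2$, independently. This gives $\Omega(\log m)$ survivors. ∎

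## B. Proof of Inequality (3)

We may assume $4k\le n$ and $s\ge k$, since (2) implies (3) when $s<k$. We keep the notation of §4 and the operators $T,T'$ of Appendix A, and put $L=\log(mD)$.

We will use Young's inequality in the form
$$
wz\le w\log_+(nw)+e^z/n\qquad(w\ge0). \tag{12}
$$
Put $\omega(x)=\mathbb E[w(x)\log_+(nw(x))]+1/n$, and define $\omega'$ with $w'$ and $m$. By (8), $\int\omega\,d\mu\le CLs/n$ and $\int\omega'\,d\mu\le CLs/m$.

**Lemma 3.** *Let $H(x,z)$ be a Gram kernel whose operator on $L^2(\mu)$ has norm at most $1$, and suppose that $|H(x,z)|\le\kappa(z)$ for all $x,z$. Then*
$$
\mathbb E\langle\nu,H\nu\rangle\le Cs/n+C\int(1+\kappa/n)\,\omega\,d\mu.
$$

*Proof.* Put $\xi=H\nu$. Then $\|\xi\|^2\le\langle\nu,H\nu\rangle=\langle\xi,u\rangle+\langle\xi,w\rangle$, so
$$
\langle\nu,H\nu\rangle\le\|u\|^2+2\langle\xi,w\rangle.
$$
For a Gram kernel of norm at most $1$, we have $\|H(\cdot,z)\|^2\le H(z,z)\le\kappa(z)$. Hence (6) gives $\mathbb E\exp\big(\xi(z)/(1+\kappa(z)/n)\big)\le C$. Apply (12) at each $z$, and bound $\mathbb E\|u\|^2$ by (8). ∎

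**Expansion.** Taking $h=ff'$ in (7) gives $J_i-J_{i+1}\le\mathbb E\langle\nu,\nu'\rangle_\theta$. Apply Lemma 1 to $F=T\nu$ and $G=T'\nu'$.

The components supported on revealed indices, including the constant one, vanish because $\mathbb E[\nu\mid x_{S_i}]=0$. For a hidden index $j$, the conditional density of $x_j$ is $f$, so
$$
\mathbb E[\nu(z)\mid x_j=x]=\mathbb E[\nu(z)\nu(x)].
$$
Each hidden inlier therefore contributes $\mathbb E_0\langle\nu,\nu'\rangle_\theta^2$, where $\mathbb E_0$ treats $\nu$ and $\nu'$ as independent. For each fixed $\theta$ we obtain
$$
\mathbb E\langle\nu,\nu'\rangle_\theta\le k\,\mathbb E_0\langle\nu,\nu'\rangle_\theta^2+16\rho^2\sqrt{\mathbb E\|T\nu\|^2\,\mathbb E\|T'\nu'\|^2}. \tag{13}
$$

**The Second Term.** The Gram kernel of $T^*T$ is at most $D$. Lemma 3 gives $\mathbb E\|T\nu\|^2\le CL(s/n)(1+D/n)$, and (6) gives $\mathbb E\|T\nu\|^2\le4D/n$. Hence
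$$
\mathbb E\|T\nu\|^2\le CL(s+Da)/n,\qquad\mathbb E\|T'\nu'\|^2\le CL(s+Db)/m.
$$
Since $s\ge k$, we have $k/n\le a$ and $k/m\le\min\{1,b\}$. It follows that
$$
\rho^2(s+Da)(s+Db)=\tfrac km(s+Da)\cdot\tfrac kn(s+Db)\le(s+Dab)^2.
$$
So the second term of (13) is at most $CLk(s+Dab)/(mn)$.

**The First Term.** Let $\gamma\le D$ be the density of $\Gamma_\theta$ with respect to $\mu\otimes\mu$. Put
$$
\zeta(y)=\int\nu(x)\gamma(x,y)\,d\mu(x),\qquad H(y,z)=n_i\,\mathbb E[\zeta(y)\zeta(z)].
$$
This is a Gram kernel, of norm at most $1$ by (6), and
$$
\mathbb E_0\langle\nu,\nu'\rangle_\theta^2=\mathbb E\langle\nu',H\nu'\rangle/n_i.
$$

To bound the kernel, define $\zeta_w$ like $\zeta$ with $w$ in place of $\nu$. Then $|\zeta|\le1+\zeta_w$ and $0\le\zeta_w\le D$. Put $\chi(z)=\mathbb E\zeta_w(z)$, which is at most $1$ because $\mathbb Ew\le\mathbb Ef=1$. In particular $\mathbb E|\zeta(y)|\le2$. By (6), $\mathbb E\exp\big(|\zeta(y)|/(1+D/n)\big)\le C$. So (12) gives
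$$
\mathbb E\big[|\zeta(y)|\,\zeta_w(z)\big]\le(1+D/n)\big(L\chi(z)+C/n\big).
$$
Using $1/n\le a$, we conclude that
$$
|H(y,z)|\le\kappa(z):=CL\big(n+D\chi(z)+Da\big).
$$

Lemma 3, applied to the second cloud, now yields
$$
\mathbb E\langle\nu',H\nu'\rangle\le\frac{CL^2s}m+\frac{CLD}m\int(\chi+a)\,\omega'\,d\mu.
$$
Here $\int\chi\,\omega'\,d\mu=\langle\mathbb Ew,\omega'\rangle_\theta$, and neither $\mathbb Ew$ nor $\omega'$ depends on $\theta$. Its average over $\theta$ is therefore at most $M\int\mathbb Ew\,d\mu\int\omega'\,d\mu\le CMLab$.

Thus the first term of (13) has average at most $CML^2k(s+Dab)/(mn)$. Summing over $i\le k$ proves (3). ∎

## C. Proof of Proposition 2

Condition on the true pose $\theta^*$. Every section of $E_\theta$ has measure at most $Cr^d$. So $|g_\theta|\le2$, and every section of $g_\theta$ has mean zero and squared norm at most $Cr^d$.

**The Signal.** An inlier contributes $\Gamma_{\theta^*}(E_\theta)-O(r^d)$ on average. With probability at least a constant $c_0>0$, both of its readings are in range, and then $|y-\theta^*x|\le2r$. So $\Gamma_{\theta^*}(E_\theta)\ge c_0$ whenever $\operatorname{dist}(\theta,\theta^*)\le r$.

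For any $\theta$, an inlier in $E_\theta$ satisfies $|\theta x-\theta^*x|\le9r$. Some coordinate of the affine map $x\mapsto\theta x-\theta^*x$ has a coefficient of size at least $c\operatorname{dist}(\theta,\theta^*)$. This confines $x$ to a slab of measure at most $Cr/\operatorname{dist}(\theta,\theta^*)$. Hence $\Gamma_{\theta^*}(E_\theta)\le c_0/4$ once $\operatorname{dist}(\theta,\theta^*)\ge Cr$.

**The Fluctuations.** By Hoeffding's inequality, the sum over the inlier pairs is within $C\sqrt{k'\log m}$ of its mean, except with probability $m^{-10}$. Let $Y$ be the sum over all other pairs.

Assign each inlier, and each outlier reading, independently and uniformly to one of two sides. Then $Y$ is four times the average, over assignments, of the sum over first readings on side one and second readings on side two. For a fixed assignment all these readings are independent. That sum is $\sum_j\varphi(y_j)$, where $\varphi=\sum_ig_\theta(x_i,\cdot)$.

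We use Rosenthal's inequality [22]: for independent centered $X_j$ and $p\ge2$,
$$
\Big\|\sum_jX_j\Big\|_p\le Cp\Big(\big(\textstyle\sum_j\mathbb EX_j^2\big)^{1/2}+\big(\sum_j\mathbb E|X_j|^p\big)^{1/p}\Big).
$$
Take $p=10\log m$. Given the $x_i$, the sum has $p$-norm at most $Cp\big(\sqrt{m'}\,\|\varphi\|+\|\varphi\|_{L^p(\mu)}\big)$. Now take $p$-norms over the $x_i$.

The function $\varphi$ is a sum of at most $n'$ independent centered vectors of $L^2(\mu)$, each of norm at most $Cr^{d/2}$. Hoeffding's inequality in Hilbert space [25] bounds the $p$-norm of $\|\varphi\|$ by $C\sqrt{pn'r^d}$. Rosenthal's inequality, applied for each fixed $y$, bounds that of $\|\varphi\|_{L^p(\mu)}$ by $Cp(1+\sqrt{n'r^d})$. Therefore
$$
\|Y\|_p\le Cp^2\big(1+\sqrt{m'n'r^d}\big).
$$

By Markov's inequality, $|Y|\le3\|Y\|_p$ except with probability $m^{-10}$. The net has $O(m^6)$ poses. By (10) and a union bound, with probability at least $1-1/m$ every score is within $c_0k'/4$ of its mean. A pose within $r$ of $\theta^*$ then outscores every pose farther than $Cr$. ∎
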